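\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{Convexity of mutual information along the Ornstein-Uhlenbeck flow beyond log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find how long mutual information must remain convex along the Ornstein-Uhlenbeck flow of rate $\alpha$ when the initial density on $\R^n$ is $V^{-\beta}$, with $V$ convex, $\beta \le \frac{n+1}{2}$, and finite mutual information. On the line, convexity holds at all times if the reciprocal of the density is convex. For $\beta<n$ it holds up to time $\frac{1}{2\alpha}\log\frac{2}{n-\beta}$, and we construct compactly supported densities of this form for which mutual information is strictly concave on any prescribed later compact interval. For the heat flow in dimension $n\le 5$, we show that convexity holds throughout the class if and only if $\beta\ge n-2$. Finally, we construct a density for which mutual information is always convex along the heat flow, but is not eventually convex for any $\alpha>0$.
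\end{abstract}

\section{Introduction}

The Ornstein-Uhlenbeck (OU) flow and the heat flow describe the same Gaussian channel on two different clocks. The mutual information between the initial and current states decreases along both. Whether it decreases in a convex manner depends on the clock and on the initial distribution.

Wibisono and Jog proved that mutual information is always convex along the heat flow from a log-concave distribution~\cite{WJheat}. For the OU flow of rate $\alpha$, they proved this for $\frac\alpha2$-strongly log-concave distributions~\cite{WJou}. They also proved eventual convexity for distributions that are strongly log-concave, or bounded, or have finite fourth moment and Fisher information. Zou, Fan, Gao and Wang~\cite{ZFGW} extended the $\frac\alpha2$ criterion to a class of Fokker-Planck flows. The counterexamples in~\cite{WJheat,WJou} are mixtures with well-separated modes, and the two flows behave alike on them.

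This leaves the range between log-concave and multimodal distributions. A standard scale for this range is given by the densities $V^{-\beta}$ with $V$ convex~\cite{Borell}, which pass from log-concave to unimodal as $\beta$ decreases from $\infty$ to $0$. They may have heavy tails, and then the flow never makes them log-concave. In this paper we ask how far down this scale convexity survives.

Our first main result is that on the line, mutual information is always convex along every OU flow when $\beta\ge1$, and that no smaller $\beta$ has this property. More generally, in $\R^n$ with $\beta\le\frac{n+1}{2}$, convexity at time $t$ holds throughout the class if and only if
\begin{equation}\label{Eq:Main}
e^{-2\alpha t}\ge\frac{n-\beta}{2}.
\end{equation}
The counterexamples work for every $\beta<n$. Setting $\alpha=0$, we find that unimodality guarantees convexity along the heat flow exactly in dimensions one and two. This bears on a question in~\cite[\S V]{WJheat} about the role of dimension. We also separate the two flows: a single density can give perpetual convexity along the heat flow, and arbitrarily long and late intervals of concavity for every $\alpha>0$.

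The positive results come from a sharp bound on the logarithmic derivative of the minimum mean-square error (mmse). The upper bounds in~\cite{GWSV,Dytso} control the size of the derivative, but not its ratio to the mmse, and it is the ratio that decides convexity. We control it through an inequality for two independent samples from the posterior.

\section{Background and problem setup}

\subsection{The OU flow as a Gaussian channel}

The OU process $dX=-\alpha X\,dt+\sqrt2\,dW$ in $\R^n$ has target measure $\N(0,\frac1\alpha I)$. We allow $\alpha=0$, which is the heat flow. Up to a deterministic factor, $X_t$ is the output of the channel
$$Y=\sqrt{s}\,X_0+Z,\qquad s=s(t)=\frac{\alpha}{e^{2\alpha t}-1},$$
where $Z\sim\N(0,I)$ is independent of $X_0$, and $s(t)=\frac1{2t}$ if $\alpha=0$. We write $\gamma$ for the density of $Z$.

Whenever we discuss the convexity of $I(X_0;X_t)$, we assume that it is finite for all $t>0$. This holds if $\E\log(1+\|X_0\|)<\infty$.

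\subsection{Derivatives of mutual information}

Let $\mmse(s)=\E\|X_0-\E[X_0|Y]\|^2$, and let $C=\Cov(\sqrt s X_0\,|\,Y)$ be the random posterior covariance matrix. For nonconstant $X_0$, define
$$A_i(s)=\E[\Tr (C^i)]\quad(i=1,2),\qquad \Theta(s)=\frac{A_2(s)}{A_1(s)}.$$
The identities below are known~\cite{GSV,PP,WJou}. We record them in a form that needs no moment assumption.

\begin{lemma}\label{Lem:Der}
$A_1$ and $A_2$ are continuous under weak convergence of the law of $X_0$, locally uniformly in $s>0$. Moreover, $\Theta(s)=-s\mmse'(s)/\mmse(s)$, and with $s=s(t)$,
$$\frac{d^2}{dt^2}I(X_0;X_t)=2(s+\alpha)^2A_1(s)\left(1+e^{-2\alpha t}-\Theta(s)\right).$$
\end{lemma}

Thus convexity along the heat flow means $\Theta\le2$, while along the OU flow the allowance shrinks from $2$ to $1$. For log-concave $X_0$, the Brascamp-Lieb inequality~\cite{BL} gives $C\preceq I$, so $\Theta\le1$. For the classes below there is no uniform bound on $C$.

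\subsection{Densities beyond log-concavity}

For $\beta>0$, let $\cC_\beta$ be the set of probability densities $V^{-\beta}$, where $V\colon\R^n\to[0,\infty]$ is convex. Let $\cC_0$ be the set of {\em unimodal} densities, meaning those that are nonincreasing along all rays from some point.

The classes grow as $\beta$ decreases, and each contains the log-concave densities. The class $\cC_n$ consists of the densities of Borell's {\em convex measures}~\cite{Borell}. On the line it includes all Cauchy, Student and Pareto densities.

Our main tool is the following inequality.

\begin{lemma}\label{Lem:Two}
Let $0<\beta\le\frac{n+1}2$, $k=n+1-\beta$, $\rho\in\cC_\beta$ and $y\in\R^n$. If $X,X'$ are independent with density proportional to $\rho(x)\gamma(y-x)$, and $\Delta=X-X'$, then
$$\E\left[k\|\Delta\|^2+\ip{\Delta}{X-y}\ip{\Delta}{X'-y}\right]\ge0.$$
\end{lemma}

The left side involves third moments of the posterior. Averaging over $y$ removes them, and gives the next bound. The case $\beta=0$ has a separate, elementary proof.

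\begin{lemma}\label{Lem:Theta}
If $0\le\beta\le\frac{n+1}2$ and $X_0\sim\rho_0\in\cC_\beta$, then
$$\Theta(s)\le1+\frac{n-\beta}{2}\qquad\text{for all }s>0.$$
Equivalently, $s^{1+(n-\beta)/2}\mmse(s)$ is nondecreasing.
\end{lemma}

Lemma~\ref{Lem:Constr} below shows that this exponent is optimal for $\beta<n$. For $n=\beta=1$, Gaussian inputs show the same.

\section{Convexity of mutual information}

\subsection{Perpetual convexity for convex measures on the line}

When $n=\beta=1$, Lemma~\ref{Lem:Theta} gives $\Theta\le1$. Together with Lemma~\ref{Lem:Der}, this proves the following.

\begin{theorem}\label{Thm:Line}
Let $X_0\sim\rho_0$ on $\R$, where $1/\rho_0$ is convex. For every $\alpha\ge0$, the function $t\mapsto I(X_0;X_t)$ is convex on $(0,\infty)$.
\end{theorem}

The hypothesis does not involve the target measure. A Cauchy distribution satisfies it, although it has no mean and $X_t$ is never log-concave. By additivity, the conclusion extends to products of such distributions in any dimension.

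\subsection{Convexity up to an explicit time}

In general, Lemmas~\ref{Lem:Der} and~\ref{Lem:Theta} give the following.

\begin{theorem}\label{Thm:Time}
Let $0\le\beta\le\frac{n+1}2$ and $X_0\sim\rho_0\in\cC_\beta$. For every $\alpha\ge0$, we have $\frac{d^2}{dt^2}I(X_0;X_t)\ge0$ at each $t>0$ that satisfies~\eqref{Eq:Main}.
\end{theorem}

For example, from any unimodal density on the line, mutual information is convex up to time $\frac{\log2}{2\alpha}$. Whereas the thresholds in~\cite{WJou} guarantee convexity after some time, this one guarantees it before some time.

\section{Nonconvexity of mutual information}

We now show that Theorems~\ref{Thm:Line} and~\ref{Thm:Time} are sharp. In this section $n$ is arbitrary, $0\le\beta<n$, and $a=n-\beta$.

\subsection{A point mass with a power-law tail}

For small $\epsilon>0$, let $L=\log\frac1\epsilon$ and $R=\sqrt L\log L$. Consider the probability measure
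$$\mu_\epsilon\propto\delta_0+\epsilon\|x\|^{-\beta}\mathbf 1\{\|x\|\le R\}\,dx.$$

\begin{lemma}\label{Lem:Atom}
Let $X_0\sim\mu_\epsilon$. As $\epsilon\to0$, we have $\Theta(s)\to1+\frac a2$ and $A_1(s)/\epsilon\to\infty$, locally uniformly in $s>0$.
\end{lemma}

The mechanism is the thresholding familiar from sparse estimation~\cite{DJHS}. The optimal estimator mistakes inputs of norm below $r=\sqrt{2L/s}$ for the origin. These inputs have mass of order $\epsilon r^a$, so the mmse is of order $\epsilon r^{a+2}$, which is proportional to $s^{-1-a/2}$.

At low enough $s$, any compactly supported density looks like a point mass. We can therefore attach such a tail to a member of $\cC_\beta$, and repeat at larger and larger scales.

\begin{lemma}\label{Lem:Constr}
There are numbers $s_j\to0$ and bounded, rotationally symmetric densities $\rho^{(1)},\rho^{(2)},\dots$ and $\rho^{(\infty)}$ in $\cC_\beta$ with the following properties. Each $\rho^{(j)}$, $j<\infty$, has compact support, and $\rho^{(\infty)}$ has a finite logarithmic moment. For every $j$, both $\rho^{(j)}$ and $\rho^{(\infty)}$ satisfy
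\begin{equation}\label{Eq:Scale}
\Theta(s)\ge1+\frac a2-\frac1j\qquad\text{for all } s\in[s_j/j,\,s_j].
\end{equation}
\end{lemma}

\subsection{Nonconvexity after the threshold}

Dilating $\rho^{(j)}$ keeps it in $\cC_\beta$ and multiplies the interval in~\eqref{Eq:Scale} by any factor we choose. For large $j$, the interval can thus be made to cover any given compact range of $s$. Lemma~\ref{Lem:Der} then gives the following.

\begin{theorem}\label{Thm:Sharp}
Let $0\le\beta<n$ and $\alpha\ge0$. Let $J\subset(0,\infty)$ be a compact interval on which $e^{-2\alpha t}<\frac{n-\beta}2$. There is a bounded, compactly supported, rotationally symmetric $\rho_0\in\cC_\beta$ such that $\frac{d^2}{dt^2}I(X_0;X_t)<0$ for all $t\in J$.
\end{theorem}

We combine this with Theorem~\ref{Thm:Time}. For part (c) below, we use that the classes are nested and that $n-2\le\frac{n+1}2$ when $n\le5$.

\begin{corollary}\label{Cor:Sharp}
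\leavevmode
\begin{itemize}
\item[(a)] Let $\alpha>0$, $0\le\beta\le\frac{n+1}2$ and $\beta<n$. Mutual information is convex at time $t>0$ for every $\rho_0\in\cC_\beta$ if and only if $t\le\frac1{2\alpha}\log\frac2{n-\beta}$.
\item[(b)] Let $\alpha>0$ and $n=1$. Mutual information is always convex for every $\rho_0\in\cC_\beta$ if and only if $\beta\ge1$.
\item[(c)] Let $\alpha=0$ and $n\le5$. Mutual information is always convex for every $\rho_0\in\cC_\beta$ if and only if $\beta\ge n-2$. The condition $\beta\ge n-2$ is necessary in every dimension.
\end{itemize}
\end{corollary}

Unimodal densities in the plane lie exactly on the boundary. All of them give convexity along the heat flow, but for each $\alpha>0$ and $t>0$, one of them gives strict concavity at time $t$.

\subsection{Nonconvexity at arbitrarily large time}

For $\alpha>0$, the intervals in~\eqref{Eq:Scale} correspond to time intervals that tend to infinity and have length $\frac{\log j}{2\alpha}+o(1)$. For large $j$ we have $e^{-2\alpha t}<\frac a2-\frac1j$ on them. Taking $\rho_0=\rho^{(\infty)}$ and using Corollary~\ref{Cor:Sharp}(c), we obtain the following.

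\begin{theorem}\label{Thm:Never}
Let $0\le\beta<n$. There is a bounded, rotationally symmetric $\rho_0\in\cC_\beta$ such that for every $\alpha>0$, mutual information is finite, and is strictly concave on arbitrarily long and arbitrarily late time intervals. If $n\le5$ and $\beta\ge n-2$, then mutual information is always convex along the heat flow from the same $\rho_0$.
\end{theorem}

\section{Discussion and future work}

On the line, Borell's convex measures form the largest class $\cC_\beta$ on which mutual information is always convex along the OU flow. In $\R^n$, we have determined the times at which convexity is guaranteed for all $\beta\le\frac{n+1}2$.

We have not settled the range $\beta>\frac{n+1}2$ for $n\ge2$. There, the supremum of $\Theta$ over $\cC_\beta$ lies between $1+\frac12(n-\beta)_+$ and $\frac{n+3}4$. We conjecture that the lower value is correct. The thresholds for perpetual convexity would then be $\beta=n$ for the OU flow and $\beta=n-2$ for the heat flow, in every dimension.

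Lemma~\ref{Lem:Two} itself does not extend to this range. For a standard Gaussian posterior centered at $y$, its left side equals $n(2k-n-1)$, which is negative when $\beta>\frac{n+1}2$. An extension of our method would have to use the term $(\Tr C)^2-\Tr(C^2)$ that we discard in Appendix~\ref{App:Theta}.

\appendix

\subsection{Proof of Lemma~\ref{Lem:Der}}

Suppose the laws of $\sqrt sX_0$ converge weakly. A polynomial in $x$ times $\gamma(y-x)$ is bounded and continuous, so the output densities and the matrices $C(y)$ converge pointwise. The densities converge in $L^1$ by Scheff\'e's lemma. Since $C=\Cov(Z|Y)$, we have $\E[(\Tr C^i)^2]\le\E\|Z\|^{4i}$, which gives uniform integrability. So $A_i$ is jointly continuous in $s$ and the law of $X_0$. This proves the first claim.

For compactly supported $X_0$, we have $\frac{d}{ds}I(X_0;Y)=\frac12\mmse(s)$ by~\cite{GSV} and $\mmse'(s)=-A_2(s)/s^2$ by~\cite{PP}. Also $\mmse(s)=A_1(s)/s$. Since $s'(t)=-2s(s+\alpha)$ and $\frac{s}{s+\alpha}=e^{-2\alpha t}$, the chain rule gives $\frac d{dt}I=-(s+\alpha)A_1$ and the stated second derivative.

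In general, condition $X_0$ on $\|X_0\|\le r$, and let $I_r$ be the resulting mutual information. Concavity in the input gives $I\ge\Pr(\|X_0\|\le r)I_r$, and lower semicontinuity gives $\liminf_{r\to\infty}I_r\ge I$. Hence $I_r\to I$. The derivatives above converge locally uniformly by the first claim, so the identities pass to the limit.

\subsection{Proof of Lemma~\ref{Lem:Two}}

By translation, take $y=0$. We prove the inequality whenever $q\propto V^{-\beta}\gamma$, with $V$ convex, Lipschitz and bounded below by a positive constant.

This suffices. For general $V$, apply it to $\delta+\inf_z\{V(z)+j\|x-z\|\}$, which increases to $\delta+V(x)$ for almost every $x$ as $j\to\infty$. Let $j\to\infty$ and then $\delta\to0$, using dominated convergence.

\subsubsection{An auxiliary function}
For $\eta\in\R$, define
$$f(\eta)=\int_0^1\frac{\theta^{2k}\,d\theta}{\sqrt{1+\theta^2\sinh^2(\eta/2)}},\qquad P(\eta)=e^{-\eta/2}f(\eta).$$
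Let $\dot P$ be the derivative of $P$, and let $G=kP-\dot P$. Since $f$ is even,
\begin{equation}\label{Eq:P1}
P(-\eta)=e^\eta P(\eta),\quad G(-\eta)=e^\eta\big((k+1)P+\dot P\big)(\eta).
\end{equation}
For $\eta>0$ and $S=\sinh\frac\eta2$, we have $S^{2k+1}f=\int_0^Sw^{2k}(1+w^2)^{-1/2}dw$. Differentiating gives $(2k+1)f\cosh\frac\eta2+2\dot f\sinh\frac\eta2=1$. By~\eqref{Eq:P1}, this says
\begin{equation}\label{Eq:P2}
G(\eta)+G(-\eta)=1,
\end{equation}
which then holds for all $\eta$.

Next, $|S|\cosh\frac\eta2\le1+S^2$, so the logarithmic derivative in $\eta$ of the integrand of $f$ has absolute value at most $\frac12$. Therefore
\begin{equation}\label{Eq:P3}
-P\le\dot P\le0.
\end{equation}
In particular $G\ge kP>0$. By~\eqref{Eq:P1} and~\eqref{Eq:P2}, the functions $G$, $P$ and $e^\eta P$ are bounded.

\subsubsection{The case $n\ge2$, $\beta\ge1$}
Here $1\le\beta\le k$ and $k>1$. Write $q\propto V^{-\beta}U^{-k}$, where $U(x)=e^{\|x\|^2/(2k)}$ is convex. For $x,x'\in\R^n$, set
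\begin{align*}
\sigma&=\frac{U(x')}{U(x)}, & e^\eta&=\frac{V(x')}{\sigma V(x)},\\
u&=1+\tfrac1k\ip{x}{x'-x}, & u'&=1+\tfrac1k\ip{x'}{x-x'},\\
\zeta&=1-u/\sigma, & \zeta'&=1-\sigma u',
\end{align*}
and $v=1+\ip{\nabla\log V(x)}{x'-x}$. Convex functions lie above their tangent planes, so almost everywhere
\begin{equation}\label{Eq:Tangent}
\zeta\ge0,\qquad\zeta'\ge0,\qquad v/\sigma\le e^\eta.
\end{equation}
Exchanging $x$ and $x'$ exchanges $\zeta$ and $\zeta'$, and changes the sign of $\eta$. The integrand in the lemma equals
$$k^2(1-uu')=k^2(\zeta+\zeta'-\zeta\zeta').$$
So it is enough to show that $\E[\zeta'-\frac12\zeta\zeta']\ge0$.

Let $\cD=\ip{x-x'}{\nabla_x}$ and $B=\zeta'/\sigma=\sigma^{-1}-u'$. We have $\cD\log U=1-u$, $\cD\log V=1-v$ and $\cD u'=u'-1$. Using $\beta+k=n+1$, we get
\begin{gather*}
\cD\eta=v-u,\qquad\cD B=B+\zeta,\\
\nabla_x\cdot\big((x-x')q(x)\big)=(\beta v+ku-1)\,q(x).
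\end{gather*}
Hence, with $P$, $\dot P$ and $G$ evaluated at $\eta$,
\begin{align*}
&q^{-1}\,\nabla_x\cdot\big((x-x')PBq\big)\\
&\qquad=B\big((\beta P+\dot P)v+Gu\big)+P\zeta\\
&\qquad\le\zeta'\big(e^\eta(\beta P+\dot P)+G(1-\zeta)\big)+P\zeta.
\end{align*}
The inequality uses~\eqref{Eq:Tangent} and $\beta P+\dot P\ge0$, which holds by~\eqref{Eq:P3} because $\beta\ge1$.

Integrate against $q(x)q(x')$. Each term is bounded by a polynomial times $U(x)U(x')$, and is integrable because $k>1$. The vector field is locally Lipschitz with Gaussian decay in $x$, so the left side integrates to zero.

By the exchange symmetry, \eqref{Eq:P1} gives $\E[P\zeta]=\E[e^\eta P\zeta']$, and~\eqref{Eq:P2} gives $\E[G\zeta\zeta']=\frac12\E[\zeta\zeta']$. Thus
$$0\le\E\Big[\Big(e^\eta\big((\beta+1)P+\dot P\big)+G\Big)\zeta'-\tfrac12\zeta\zeta'\Big].$$
Since $\beta\le k$, the coefficient of $\zeta'$ is at most $G(-\eta)+G(\eta)=1$. As $\zeta'\ge0$, this case is proved.

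\subsubsection{The case $n\ge2$, $\beta<1$}
Apply the previous case in $\R^{n+1}$ to the convex function $V(x)+|z|/\delta$, with exponent $\beta+1\le\frac{n+2}2$. The value of $k$ is unchanged. After substituting $z=\delta V(x)w$, the posterior is proportional to
$$V(x)^{-\beta}\gamma(x)\,(1+|w|)^{-\beta-1}e^{-z^2/2}\,dx\,dw.$$
Polynomials in $z$ times $e^{-z^2/2}$ are bounded. As $\delta\to0$, dominated convergence shows that all moments in $(x,z)$ converge to those of $q\otimes\delta_0$. The inequality passes to the limit.

\subsubsection{The case $n=1$}
Here $\beta\le1$ and $k=2-\beta$. We use a secant comparison of the kind that is classical for moment problems~\cite{KS}.

Let $\pi(x)=(x-x_1)(x-x_2)$ be the monic quadratic orthogonal to affine functions in $L^2(q)$. Its roots $x_1<x_2$ are real. The moments of $q$ satisfy $m_{j+2}=(x_1+x_2)m_{j+1}-x_1x_2m_j$ for $j=0,1$. Therefore
$$\E[\Delta^2XX']=2(m_1m_3-m_2^2)=x_1x_2\,\E[\Delta^2].$$
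We must show that $k+x_1x_2\ge0$, and we may assume $x_1<0<x_2$.

Let $\ell$ be the affine function that agrees with $V$ at $x_1$ and $x_2$. By reflection, assume that $\ell$ is nondecreasing. Convexity gives $V\le\ell$ on $[x_1,x_2]$ and $V\ge\ell_+$ elsewhere. Hence $\pi\cdot(V^\beta\ell_+^{1-\beta}-\ell)\ge0$, where $\ell_+^0$ means $1$. Integrating against $q$ and using orthogonality,
$$\int\pi\,\ell_+^{1-\beta}\,\gamma\,dx\ge0.$$
If $\beta=1$ or $\ell$ is constant, this reads $1+x_1x_2\ge0$, which suffices.

Otherwise $\ell$ vanishes at some $x_0<x_1$. Let $\xi$ have density proportional to $(x-x_0)_+^{1-\beta}\gamma(x)$. Then $\E\xi\ge0$, and integration by parts gives $\E[\xi(\xi-x_0)]=k$. So
$$0\le\E\pi(\xi)=k+x_1x_2+(x_0-x_1-x_2)\E\xi\le k+x_1x_2.$$

\subsection{Proof of Lemma~\ref{Lem:Theta}}\label{App:Theta}

First let $\beta>0$. The density of $X=\sqrt sX_0$ is in $\cC_\beta$. Let $p$ be the density of $Y=X+Z$. Given $Y=y$, let $g$ be the mean of $X$, and put
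$$b=y-g,\qquad e=X-g,\qquad T=\E[\|e\|^2e\,|\,Y=y].$$
Substituting $\Delta=e-e'$, $X-y=e-b$ and $X'-y=e'-b$ in Lemma~\ref{Lem:Two} gives
\begin{equation}\label{Eq:Ptw}
(\Tr C)^2+\Tr(C^2)\le2k\Tr C+2\ip{Cb-T}{b}.
\end{equation}
Differentiating the posterior in $y$ gives $\nabla p=-pb$, $\nabla b=I-C$ and $\sum_i\partial_iC_{ij}=T_j$. Hence
$$\nabla\cdot(pCb)=p\big(\Tr C-\Tr(C^2)-\ip{Cb-T}{b}\big).$$
Since $b=\E[Z|Y]$ and $e=b-Z$, the field $pCb$ and all terms on the right are integrable. So $\E\ip{Cb-T}{b}=A_1-A_2$.

Average~\eqref{Eq:Ptw} over $Y$ and use $(\Tr C)^2\ge\Tr(C^2)$. We obtain $2A_2\le2kA_1+2(A_1-A_2)$, that is, $\Theta\le\frac{k+1}2=1+\frac{n-\beta}2$.

For $\beta=0$ we use the description of unimodality by dilations, as in~\cite{OS}. Place the mode at the origin. For $0<c<1$ we have $\rho_0(x)\ge\rho_0(x/c)$, so the law of $X_0$ is a mixture in which the law of $cX_0$ has weight $c^n$. Revealing the component can only reduce the mmse. Thus $\mmse(s)\ge c^{n+2}\mmse(c^2s)$, which says that $s^{1+n/2}\mmse(s)$ is nondecreasing.

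\subsection{Proof of Lemma~\ref{Lem:Atom}}

Multiplying $X_0$ by $\sqrt s$ replaces $(\epsilon,R)$ by $(\epsilon s^{-a/2},\sqrt sR)$. So it is enough to treat $s=1$, with $R$ within constant factors of $\sqrt L\log L$. Implicit constants below do not depend on $\epsilon$.

We work with the unnormalized measure $\mu=\delta_0+\nu$, where $\nu$ is the tail. This multiplies $A_1$ and $A_2$ by the total mass $1+O(\epsilon R^a)$. Let $p_1=\nu*\gamma$ and $p=\gamma+p_1$, and let $g(y)$ be the posterior mean. The risk $r(x)=\E\|x-g(x+Z)\|^2$ is smooth and radial. Write $r_0$ and $r_R$ for its values at radii $0$ and $R$.

We have $A_1=r_0+\int r\,d\nu$. Also $\nabla r(x)=2\E[(I-C)(x-g)]$, with $C$ and $g$ evaluated at $x+Z$. Conditioning on the output, and then integrating by parts in the radius, gives
$$2(A_1-A_2)=\int\ip{x}{\nabla r}\,d\mu=\epsilon\omega R^ar_R-a\int r\,d\nu,$$
where $\omega$ is the area of the unit sphere. Therefore
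\begin{equation}\label{Eq:Exact}
\Theta=1+\frac a2-\frac{ar_0+\epsilon\omega R^ar_R}{2A_1}.
\end{equation}
We estimate the three unknown terms, using $\|g\|\le Rp_1/p$ and $p_1(y)\lesssim\epsilon(1+\|y\|)^{-\beta}$.

\subsubsection{The total risk}
If $\|y\|\le\sqrt L$, then $\gamma(y)\gtrsim\sqrt\epsilon$, so $\|g(y)\|\lesssim R\sqrt\epsilon\to0$. Hence $r(x)\gtrsim L$ for $\frac14\sqrt L\le\|x\|\le\frac12\sqrt L$, and
$$A_1\gtrsim\epsilon L^{1+a/2}.$$

\subsubsection{The risk at the origin}
We have
$$r_0\le R^2\int\frac{\gamma p_1^2}{p^2}\,dy\le R^2\int\min\Big\{\frac{p_1^2}\gamma,\,p_1,\,\gamma\Big\}\,dy.$$
Let $h=(n+1)\log L$. Use the three entries of the minimum on the regions where $\frac12\|y\|^2$ is below, inside and above $[L-h,L+h]$, respectively.

The first and third regions each contribute $O(\epsilon L^{n/2}e^{-h})=O(\epsilon/L)$ to the integral. The second has volume $O(L^{n/2-1}h)$, so it contributes $O(\epsilon L^{a/2-1}h)$. Thus
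$$r_0\lesssim\epsilon L^{a/2}\log^3L.$$

\subsubsection{The risk at the boundary}
Let $\|x\|=R$ and $y=x+z$, with $\|z\|\le R/4$. The part of $\nu$ within distance $1$ of $x$ gives $p_1(y)\gtrsim\epsilon R^{-\beta}e^{-\|z\|^2}$. Let $g_1$ be the posterior mean for the prior $\nu$. By Jensen's inequality,
$$e^{\|g_1(y)-y\|^2/2}\le\frac{\nu(\R^n)}{(2\pi)^{n/2}p_1(y)}\lesssim R^ne^{\|z\|^2}.$$
So $\|g_1(y)-x\|^2\lesssim\log R+\|z\|^2$. Also, since $\|y\|\ge3R/4$,
$$\|g(y)-g_1(y)\|\le\frac{R\gamma(y)}{p_1(y)}\lesssim R^{1+\beta}e^{L-7R^2/32}\to0.$$
The event $\|Z\|>R/4$ contributes at most $4R^2\Pr(\|Z\|>R/4)\to0$ to the risk. Hence $r_R\lesssim\log L$.

By these estimates, the last term in~\eqref{Eq:Exact} is $O((\log L)^{a+3}/L)$, and $A_1/\epsilon\to\infty$.

\subsection{Proof of Lemma~\ref{Lem:Constr}}

\subsubsection{A stability estimate}
Let $\mu,\tilde\mu$ be probability measures on the ball $\|x\|\le R$, where $R\ge1$. Let $W_1$ denote the Wasserstein distance. For $s\le1$ and $i=1,2$, we claim that
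\begin{equation}\label{Eq:Stab}
|A_i^{\tilde\mu}(s)-A_i^{\mu}(s)|\lesssim R^4\,W_1(\mu,\tilde\mu).
\end{equation}
By scaling, take $s=1$. Along the segment from $\mu$ to $\tilde\mu$, the derivative of $A_i$ is $\int H_i\,d(\tilde\mu-\mu)$. Here $H_i(x)=\int\gamma(y-x)h_i(x,y)\,dy$, with
$$h_1=\|x-g\|^2,\qquad h_2=2\ip{C(x-g)}{x-g}-\Tr(C^2),$$
and $g=g(y)$, $C=C(y)$ are computed for the current prior. Since $\|g\|\le R$ and $\Tr C\le R^2$, we have $\|\nabla H_i\|\lesssim R^4$ on the ball. This proves~\eqref{Eq:Stab}.

\subsubsection{Attaching one tail}
Call a density $\rho$ {\em admissible} if it is bounded, radial and nonincreasing, positive on a closed ball $\|x\|\le D$, and zero outside it. If $\beta>0$, we also require $\rho^{-1/\beta}$ to be convex and Lipschitz on that ball. Admissible densities belong to $\cC_\beta$.

Fix such a $\rho$, and let $\rho_D$ be its value at radius $D$. Implicit constants may now depend on $\rho$. With $\epsilon,L,R$ as in Lemma~\ref{Lem:Atom}, set
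$$c=\frac{\min\{a,1\}}{\beta+2},\qquad\lambda=\epsilon^{-2/c},\qquad\kappa=\epsilon\lambda^{-a}.$$
Extend $\rho$ to $D<\|x\|\le\lambda R$ by
$$\kappa\,(\|x\|-D+d)^{-\beta},\qquad d=(\kappa/\rho_D)^{1/\beta},$$
or by the constant $\kappa$ if $\beta=0$. Let $\tilde\rho$ be the normalized result.

If $\beta>0$, this continues the radial profile of $\rho^{-1/\beta}$, without a jump, by a line of slope $\kappa^{-1/\beta}\to\infty$. If $\beta=0$, then $\kappa\le\rho_D$ for small $\epsilon$. In both cases $\tilde\rho$ is admissible for small $\epsilon$.

Let $\tilde\nu$ be the image of the added tail, before normalization, under $x\mapsto x/\lambda$. We compare it with $\nu=\epsilon\|x\|^{-\beta}\mathbf 1\{\|x\|\le R\}\,dx$. On $2D/\lambda\le\|x\|\le R$, their densities differ by
$$O\big(\epsilon\|x\|^{-\beta}(\lambda\|x\|)^{-c}\big),$$
which integrates to $O(R^a\lambda^{-c})$ because $c<a$. On $\|x\|\le2D/\lambda$, the mass of $\nu$ is $O(\lambda^{-a})$. The mass of $\tilde\nu$ there is at most a constant times
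$$\int_0^D\min\{\rho_D,\kappa w^{-\beta}\}\,dw\lesssim\kappa^{1/(\beta+1)}\le\lambda^{-c}.$$
So the total variation of $\tilde\nu-\nu$ is $O(R^a\epsilon^2)$.

The same map sends the support of $\rho$ to within $D/\lambda$ of the origin. Hence the image $\tilde\mu$ of $\tilde\rho$ satisfies $W_1(\tilde\mu,\mu_\epsilon)\lesssim R^{a+1}\epsilon^2$. By~\eqref{Eq:Stab}, their values of $A_i$ differ by $o(\epsilon)$. Lemma~\ref{Lem:Atom} now shows that for each fixed $j$, the function $\Theta$ of $\tilde\rho$ tends to $1+\frac a2$ uniformly on $[\lambda^{-2}/j,\lambda^{-2}]$.

The added tail has mass $O(\epsilon R^a)$, and the integral of $\log(1+\|x\|)$ against it is $O(\epsilon R^aL)$. Both tend to zero.

\subsubsection{Iteration}
Let $\rho^{(0)}$ be uniform on the unit ball. Obtain $\rho^{(j)}$ by attaching a tail to $\rho^{(j-1)}$, and set $s_j=\lambda^{-2}$. Choose $\epsilon$ so small that:
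\begin{itemize}
\item $s_j$, the added mass and the added logarithmic moment are at most $2^{-j}$;
\item $\rho^{(j)}$ satisfies~\eqref{Eq:Scale} strictly for the index $j$;
\item the strict inequalities for the indices $1,\dots,j-1$ remain true for $\rho^{(j)}$.
\end{itemize}
The last requirement can be met by the continuity in Lemma~\ref{Lem:Der}, since $\tilde\rho\to\rho$ in $L^1$ as $\epsilon\to0$.

The product of the normalizing constants converges. So $\rho^{(j)}$ converges in $L^1$ to a bounded radial density $\rho^{(\infty)}$ with finite logarithmic moment. On the support of $\rho^{(j)}$ it is a multiple of $\rho^{(j)}$, and these supports exhaust $\R^n$. Hence $\rho^{(\infty)}\in\cC_\beta$. By Lemma~\ref{Lem:Der}, every inequality~\eqref{Eq:Scale} passes to the limit.

\end{document}
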